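# UNIFORM TRACKING WITH ONE SIGNED SCALAR CONTROL IN A TRANSIENT MEMS MODEL WITH GENERIC DIELECTRIC PROPERTIES

Claude

*Autonomous unpublished manuscript*

In the transient model of a clamped microelectromechanical system (MEMS), voltage control acts through one scalar function of time that multiplies a fixed dielectric profile. We show that if this function may be large and of either sign, its low dimensionality need not restrict the motion of the plate. For a residual set of profiles, on any bounded Lipschitz domain of dimension at most three and for any time horizon, every continuous motion that respects the initial and boundary values and avoids the ground plate is a uniform limit of solutions. For a beam with constant profile starting from rest, such a motion is a uniform limit if and only if it is even. In both settings, the optimal states of the state constrained tracking problem converge to an explicit projection of the target as the control cost vanishes. For positive profiles, the tracking property fails if the controls are nonnegative or uniformly bounded.

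## 1 INTRODUCTION

Let $\Omega\subset\mathbb R^n$, $n\in\{1,2,3\}$, be a bounded Lipschitz domain. We study the problem

$$
\begin{cases}
y_{tt}+cy_t+dy+\rho\Delta^2y-\eta\Delta y+\dfrac{u(t)\beta(x)}{(1+y)^2}=0&\text{in }Q=(0,T)\times\Omega,\\
y=\partial_\nu y=0&\text{on }(0,T)\times\partial\Omega,\\
y=y^0,\ y_t=y^1&\text{in }\{0\}\times\Omega,
\end{cases}
\tag{1.1}
$$

with constants $c,d\geqslant0$ and $\rho,\eta>0$. It describes an elastic plate suspended above a ground plate at $y=-1$; see [Cassani et al. 2009; Laurençot and Walker 2017]. The function $\beta$ is the dielectric profile, and $u$ is called the voltage control.

For $y^0=y^1=0$, $y_d\in L^2(Q)$ and $0<M<1$, the tracking problem

$$
(\mathcal P_\alpha)\qquad
\begin{cases}
\min\limits_{u\in\mathcal U,\,y}\ J_\alpha(u,y)=\dfrac12\|y-y_d\|_{L^2(Q)}^2+\dfrac\alpha2\|u\|_{\mathcal U}^2\\
\text{s.t. }\ (1.1)\text{ and }y\geqslant-M\text{ in }Q
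\end{cases}
$$

was introduced in [Clason and Kaltenbacher 2012]. The control spaces considered there include $\mathcal U=L^2(0,T)$ with $\beta$ fixed, and a space of products in which the profile is optimized too. That work proves existence of minimizers and derives optimality conditions. Its main difficulty is that the control has far fewer degrees of freedom than the state. The same difficulty raises a more basic question: *which motions can such a control track?*

Call $y_*$ an *admissible motion* if
$$y_*\in C([0,T];C_0(\Omega)),\qquad y_*(0)=y^0,\qquad y_*>-1 .$$
For every solution, the force multiplied by $(1+y)^2$ has the fixed shape $\beta$. One would therefore expect very few admissible motions to be approximable. We prove the following.

(i) *Generic profiles* (Theorem 3.3). There is a dense $G_\delta$ set of profiles in $C(\overline\Omega)$ for which, for all $T>0$ and all finite energy data with $y^0>-1$, every admissible motion is a uniform limit of solutions with $u\in C_c^\infty(0,T)$. The same holds in $L^2(\Omega)$ and in the little Hölder spaces of exponent below $1/4$.

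(ii) *The uniform beam* (Theorem 4.4). For $\Omega=(-1,1)$, $\beta\equiv1$ and zero data, an admissible motion is such a limit if and only if it is even in $x$.

(iii) *Optimal control* (Theorem 5.1). For the profiles in (i), and also when profile and voltage are optimized together, the globally optimal states of $(\mathcal P_\alpha)$ converge in $L^2(Q)$ to $\max\{y_d,-M\}$ as $\alpha\to0$. For the uniform beam, $y_d$ is replaced by its even part.

In particular, an arbitrarily small change of any continuous profile yields one fixed device that can approximately follow every admissible motion, however fast and however close to the ground plate.

Our controls are large and change sign, as the space $L^2(0,T)$ allows. In a plain capacitor, $u$ is proportional to the square of the voltage and hence nonnegative. Proposition 5.2 shows that neither a sign condition nor a uniform bound can be imposed in (i) or (ii).

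Travel beyond pull-in has been studied for lumped models, for example in [Zhu et al. 2005]. A finite-dimensional linear system can track its whole state only if it is fully actuated [Rissel and Tucsnak 2025]. For the Navier–Stokes and Euler equations, tracking of the velocity in a time-integrated norm was obtained with several additive controls [Nersesyan 2015; Koike et al. 2025], building on [Agrachev and Sarychev 2005]. Uniform tracking of the displacement is the analogous property for (1.1). The global results for bilinear wave equations in [Pozzoli 2023; Beauchard, Perrin, and Pozzoli 2026] also use several controls, and they concern the final state.

With one control, quadratic terms typically have a fixed sign and obstruct control in small time. The closest positive results we know are [Beauchard and Marbach 2020], which recovers infinitely many lost directions for a specially constructed parabolic nonlinearity, and [Beauchard, Marbach, and Perrin 2025], which recovers one lost mode of a Schrödinger equation near its ground state. Both concern the final state. From them we take the idea that the frequency of the control can select the sign and direction of a quadratic effect. We also use the classical change of velocity variable of vibrational control, which goes back to Kapitza; see [Bullo 2002]. We know of no earlier result in which one scalar control uniformly tracks arbitrary motions of a beam or plate.

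Both of our constructions use short bending waves of very small amplitude. For (i), we add a faint grating $\lambda^{-s}g(x)\cos(\lambda x_1)$ to the profile. A brief, nearly resonant voltage burst excites a wave of the same shape and then removes it. The interaction of wave and grating changes the velocity by $\pm g^2(1+y)^{-5}$, with the sign set by the detuning. A generic profile contains enough gratings to produce every such change. For (ii), no grating is available. We first store waves in the beam through its clamped ends, and then use their interference patterns as actuators.

Section 2 collects estimates for the state equation. Sections 3 and 4 prove (i) and (ii). Section 5 treats the optimal control problem and restricted controls.

## 2 STATE EQUATION

After rescaling time we may assume $\rho=1$. Let $A=\Delta^2-\eta\Delta+d$ be the positive self-adjoint operator in $L^2(\Omega)$ with form domain $H^2_0(\Omega)$, and put
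$$L=\partial_t^2+c\partial_t+A,\qquad f(y)=(1+y)^{-2}.$$
Then (1.1) reads $Ly=-u\beta f(y)$.

Let $(\varphi_k)$ be an orthonormal basis with $A\varphi_k=\omega_k^2\varphi_k$ and $0<\omega_1\leqslant\omega_2\leqslant\dots$. With $\hat v_k=\langle v,\varphi_k\rangle$, define spaces $H_r$ and $E_r$ by
$$\|v\|_r^2=\sum_k\omega_k^r\hat v_k^2,\qquad E_r=H_r\times H_{r-2}.$$
Thus $H_0=L^2(\Omega)$ and $H_2=H_0^2(\Omega)$. By interpolation, $H_1=H^1_0(\Omega)$, $H_{-1}=H^{-1}(\Omega)$, and $H_r\hookrightarrow C_0(\Omega)$ for $n/2<r\leqslant2$.

The equation $Ly=0$ generates a strongly continuous contraction semigroup $S(t)$ on every $E_r$. In particular, the solution of $Lw=F$ with zero data satisfies
$$\|(w,w_t)(t)\|_{E_2}\leqslant\|F\|_{L^1(0,t;L^2)},\qquad\|w(t)\|_0\leqslant t\|F\|_{L^1(0,t;L^2)}.\tag{2.1}$$
For $r<2$ the embedding $E_2\hookrightarrow E_r$ is compact, so
$$\|S(t)-I\|_{E_2\to E_r}\to0\quad\text{as }t\to0.\tag{2.2}$$

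**Lemma 2.1.** *Let $\Phi:\mathbb R\to\mathbb R$ be bounded and Lipschitz. For $q\in L^1(0,T;L^2(\Omega))$ and data in $E_2$, the equation $Ly=q\Phi(y)$ has a unique solution with $(y,y_t)\in C([0,T];E_2)$. If $\tilde y$ is the solution for $\tilde q$ with the same data, then*
$$\|(y-\tilde y,y_t-\tilde y_t)\|_{C([0,T];E_2)}\leqslant C\exp\big(C\|q\|_{L^1(L^2)}\big)\|q-\tilde q\|_{L^1(L^2)},$$
*with $C$ independent of the data and of $q,\tilde q$.*

*Proof.* Since $H_2\hookrightarrow C_0(\Omega)$, we have
$$\|q\Phi(y)-\tilde q\Phi(\tilde y)\|_0\leqslant C\|q\|_0\|y-\tilde y\|_2+C\|q-\tilde q\|_0 .$$
Picard iteration and Gronwall's inequality give the claims. □

A *solution of* (1.1) is a function with $(y,y_t)\in C([0,T];E_2)$ and $\min y>-1$ that satisfies the equation and the initial conditions. To *truncate $f$ at level $\varepsilon$* means to replace it by a smooth function, bounded with all its derivatives, that agrees with $f$ on $[-1+\varepsilon,\infty)$. A solution of the truncated equation that stays above $-1+\varepsilon$ solves (1.1). Lemma 2.1 also shows that solutions of (1.1) are unique.

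**Lemma 2.2.**

(a) *If $F_j\rightharpoonup0$ in $L^2(Q)$, then $\int_0^tS(t-t')(0,F_j(t'))\,dt'\to0$ in $C([0,T];E_1)$.*

(b) *Every $a\in C^\infty(\overline\Omega)$ belongs to $H_\sigma$ for all $\sigma<1/2$.*

*Proof.* (a) The integrals are bounded in $C([0,T];E_2)$, so their high modes are uniformly small in $E_1$. Each single mode is equicontinuous in $t$ and tends to zero pointwise.

(b) Cutting off $a$ in a boundary strip of width $\varepsilon$ gives $a_\varepsilon\in H_2$ with $\|a-a_\varepsilon\|_0^2\leqslant C\varepsilon$ and $\|a_\varepsilon\|_2^2\leqslant C\varepsilon^{-3}$. Hence $\sum_{\omega_k>\varepsilon^{-2}}\hat a_k^2\leqslant C\varepsilon$. Dyadic summation gives the claim. □

Next we estimate the response to a short oscillating source. Fix $\gamma\in(0,1)$ and, for large $\lambda$, set
$$\omega=\lambda^2,\qquad\tau=\lambda^{\gamma-2},\qquad\Lambda_k=1+\tau|\omega_k-\omega|.\tag{2.3}$$
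Note that $\omega\tau=\lambda^\gamma\to\infty$. For functions on $[0,\tau]$ we write
$$[w]_r=\max_{0\leqslant t\leqslant\tau}\|w(t)\|_r+\|w_t(\tau)\|_{r-2}.$$
The velocity is measured only at the final time.

**Lemma 2.3.** *Let $\chi$ range over a bounded subset of $C_c^\infty((0,1);\mathbb C)$, let $H\in H_{-2}$, and let $w$ solve $Lw=\operatorname{Re}\big(e^{i\omega t}\chi(t/\tau)\big)H$ with zero data. Then, for large $\lambda$ and $0\leqslant r\leqslant2$,*
$$[w]_r^2\leqslant C\tau^2\sum_k\frac{\omega_k^r\hat H_k^2}{(\omega_k+\omega)^2\Lambda_k^2},$$
*with $C$ independent of $\lambda$, $\chi$ and $H$.*

*Proof.* Let $\xi''+c\xi'+\omega_k^2\xi=e^{i\omega t}\chi(t/\tau)$ with zero data. It suffices to prove
$$\max_{[0,\tau]}|\xi|+\frac{|\xi'(\tau)|}{\omega_k}\leqslant\frac{C\tau}{(\omega_k+\omega)\Lambda_k}.\tag{2.4}$$
If $\Lambda_k\leqslant2$, then $\omega_k\geqslant\omega/2$, and (2.4) follows from the energy estimate.

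Let $\Lambda_k>2$ and $P=\omega_k^2-\omega^2+ic\omega$. Then $|P|\geqslant(\omega_k+\omega)\Lambda_k/(2\tau)$, so the operator
$$R\psi=-P^{-1}\big((2i\omega+c)\tau^{-1}\psi'+\tau^{-2}\psi''\big)$$
has coefficients of size $O(\Lambda_k^{-1})$. The function
$$\xi_m=P^{-1}e^{i\omega t}\sum_{j=0}^{m-1}(R^j\chi)(t/\tau)$$
has compact support in $(0,\tau)$ and satisfies the bound (2.4). It solves the oscillator equation with $\chi-R^m\chi$ in place of $\chi$. The energy estimate therefore gives
$$|\xi-\xi_m|+\omega_k^{-1}|\xi'-\xi_m'|\leqslant C_m\tau\,\omega_k^{-1}\Lambda_k^{-m}.$$
It remains to ensure $(\omega_k+\omega)/\omega_k\leqslant C\Lambda_k^{m-1}$. This is clear if $\omega_k\geqslant\omega/2$. Otherwise $\Lambda_k\geqslant\lambda^\gamma/2$, and any fixed $m\geqslant1+2/\gamma$ will do. □

## 3 TRACKING WITH GENERIC DIELECTRIC PROPERTIES

Let $\mathcal X$ be $L^2(\Omega)$, $C(\overline\Omega)$, or the closure of $C^\infty(\overline\Omega)$ in $C^{0,\theta}(\overline\Omega)$ with $0<\theta<1/4$. Put $\theta=0$ in the first two cases. Fix exponents with
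$$\theta<s,\qquad2s<\gamma<\sigma<\tfrac12,\qquad\tfrac32<r<\min\{2-\gamma,\ 1+\sigma+\tfrac\gamma2-s\}.\tag{3.1}$$
For small $\varepsilon>0$ one can take $s=\frac14-\varepsilon$, $\gamma=\frac12-\varepsilon$, $\sigma=\frac12-\frac\varepsilon4$ and $r=\frac32+\frac\varepsilon8$.

### 3.1 A SINGLE VOLTAGE BURST

For $R\in\mathbb N$, let
$$\mathcal D_R=\{(y^0,y^1)\in E_2:\ \|(y^0,y^1)\|_{E_2}\leqslant R,\ y^0\geqslant-1+1/R\}.$$
Fix $g\in C_c^\infty(\Omega)$ and $\kappa\in\{-1,1\}$. For a profile $\beta$ and a control $u$ on $(0,\tau)$, define
$$
\begin{aligned}
\mathcal E_{g,\kappa,R}(\beta,u,\tau)=\sup_{(y^0,y^1)\in\mathcal D_R}\Big(&\|y-y^0\|_{C([0,\tau]\times\overline\Omega)}\\
&+\Big\|(y,y_t)(\tau)-\Big(y^0,\ y^1+\frac{\kappa g^2}{(1+y^0)^5}\Big)\Big\|_{E_r}\Big),
\end{aligned}
$$
where $y$ solves the equation with $f$ truncated at level $1/(2R)$. If this error is less than $1/(2R)$, all these functions $y$ solve (1.1).

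**Proposition 3.1.** *Let $a\in C^\infty(\overline\Omega)$ and $\beta_\lambda=a+\lambda^{-s}g\cos(\lambda x_1)$, and let $\tau$ be as in* (2.3). *There are controls $u_\lambda\in C_c^\infty(0,\tau)$ such that $\mathcal E_{g,\kappa,R}(\beta_\lambda,u_\lambda,\tau)\to0$ along a sequence $\lambda\to\infty$.*

*Proof.* All estimates below are uniform on $\mathcal D_R$, and $\lesssim$ hides constants independent of $\lambda$. Since $H^2(\Omega)\hookrightarrow W^{1,4}(\Omega)\cap C(\overline\Omega)$, smooth functions of $y^0$ are bounded in $H^2(\Omega)$, and $f(y^0)-1$ is bounded in $H_2$.

*Step 1: the control.* Choose a real $b\in C_c^\infty(0,1)$ with $\int b^2=1$, and put $\chi(t)=b(t)e^{i\kappa t}$. Define
$$Z(t)=\operatorname{Re}\big(e^{i\omega t}\chi(t/\tau)\big),\qquad D=\partial_t^2+c\partial_t+\omega^2,\qquad u=u_\lambda=\lambda^{s-1}DZ.$$
Differentiation gives
$$u=\frac{\lambda^{1+s}}\tau\operatorname{Re}\big(e^{i\omega t}\chi_\lambda(t/\tau)\big),\qquad\chi_\lambda=2i\chi'+\frac{\chi''}{\omega\tau}+ic\tau\chi+\frac c\omega\chi'.\tag{3.2}$$
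Hence $\|u\|_{L^1}\lesssim\lambda^{1+s}$, and $\chi_\lambda\to2i\chi'$ in $C_c^\infty(0,1)$. The function
$$K=\omega^{-1}Z\,DZ=\frac1{2\tau}\operatorname{Re}\Big((\bar\chi\chi_\lambda)(t/\tau)+e^{2i\omega t}(\chi\chi_\lambda)(t/\tau)\Big)$$
satisfies, because $\omega\tau\to\infty$,
$$\|K\|_{L^1}\lesssim1,\qquad\int_0^\tau K\,dt\to\operatorname{Re}\int_0^1i\bar\chi\chi'\,dt=-\kappa.\tag{3.3}$$

Put $h=gf(y^0)\cos(\lambda x_1)$ and $z=-\lambda^{-1}Zh$. Then $\|z\|_{L^\infty}\lesssim\lambda^{-1}$, and $z$ vanishes near $t=0$ and $t=\tau$. Let $y^{\rm fr}$ solve $Ly^{\rm fr}=0$ with data $(y^0,y^1)$. Since $L=D+(A-\omega^2)$, we have the exact decomposition
$$y=y^{\rm fr}+z+\tilde z+p+w,\tag{3.4}$$
where $\tilde z,p,w$ have zero data and solve
$$L\tilde z=\lambda^{-1}Z(A-\omega^2)h,\qquad Lp=-uaf(y^0),\qquad Lw=-u\beta_\lambda\big(f(y)-f(y^0)\big).$$

*Step 2: the correction $\tilde z$.* We have $h\in H_2$ and $\|\Delta h+\omega h\|_0\lesssim\lambda$. For $\psi\in H_2$,
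$$\langle(A-\omega^2)h,\psi\rangle=(\Delta h+\omega h,\Delta\psi-\omega\psi)-\eta(\Delta h,\psi)+d(h,\psi).$$
The right side is bounded in modulus by $C\lambda(\|\psi\|_2+\omega\|\psi\|_0)$. By duality,
$$\sum_k(\omega_k-\omega)^2\hat h_k^2=\sum_k\frac{(\omega_k^2-\omega^2)^2\hat h_k^2}{(\omega_k+\omega)^2}\lesssim\lambda^2 .$$
Since $\omega_k\leqslant\omega\Lambda_k$, Lemma 2.3 gives
$$[\tilde z]_0\lesssim\tau,\qquad[\tilde z]_r\lesssim\tau\lambda^r=\lambda^{\gamma+r-2}\to0.\tag{3.5}$$

*Step 3: the response $p$ to the smooth part of the profile.* By Lemma 2.2(b), the function $H=af(y^0)=a+a(f(y^0)-1)$ is bounded in $H_\sigma$. Lemma 2.3 and (3.2) give, for $\ell\in\{0,r\}$,
$$[p]_\ell^2\lesssim\lambda^{2+2s}\sum_k\frac{\omega_k^\ell\hat H_k^2}{(\omega_k+\omega)^2\Lambda_k^2}.$$
For $\ell=0$, use $\Lambda_k\geqslant\lambda^\gamma/2$ when $\omega_k<\omega/2$, and $1\lesssim\lambda^{-2\sigma}\omega_k^\sigma$ otherwise. This yields
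$$[p]_0\lesssim\lambda^{s-1}(\lambda^{-\gamma}+\lambda^{-\sigma})\lesssim\lambda^{s-1-\gamma}.\tag{3.6}$$

For $\ell=r$, the part $a(f(y^0)-1)$ is bounded in $H_2$ and contributes $O(\lambda^{s-1})$. For the part $a$, use $\omega_k^{r-\sigma}(\omega_k+\omega)^{-2}\leqslant\omega^{r-\sigma-2}$. We obtain
$$[p]_r\lesssim\lambda^{s-1}+\lambda^{s+r-\sigma-1}\Theta(\omega)^{1/2},\qquad\Theta(\omega)=\sum_k\omega_k^\sigma\hat a_k^2\Lambda_k^{-2}.$$
On the interval $2^j\leqslant\omega\leqslant2^{j+1}$ we have $\tau\geqslant\tau_j:=2^{(j+1)(\gamma/2-1)}$. So the integral of $\Lambda_k^{-2}$ over this interval is at most $2/\tau_j$, for every $k$. The mean of $\Theta$ over the interval is therefore $O(2^{-j\gamma/2})$.

In each such interval, choose an $\omega$ at which $\Theta$ does not exceed its mean. This defines the sequence of $\lambda$. Along it, $\Theta\lesssim\lambda^{-\gamma}$, and (3.1) gives
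$$[p]_r\lesssim\lambda^{s-1}+\lambda^{s+r-\sigma-1-\gamma/2}\to0.\tag{3.7}$$

*Step 4: the nonlinear term.* Let $\zeta=y-y^0-z$ and $m=\max_{[0,\tau]}\|\zeta\|_0$. The profiles $\beta_\lambda$ are uniformly bounded and the truncated $f$ is Lipschitz. Hence (2.1) gives
$$\|w(t)\|_0\lesssim\tau\lambda^{1+s}(\lambda^{-1}+m).$$
Also $\|y^{\rm fr}(t)-y^0\|_0\lesssim\tau$. By (3.4)–(3.6),
$$m\lesssim\tau+\lambda^{s-1-\gamma}+\lambda^{\gamma+s-1}(\lambda^{-1}+m).$$
Since $\gamma+s<1$, the last occurrence of $m$ can be absorbed. As $\gamma<1/2$, we get $m\lesssim\lambda^{s-1-\gamma}$.

Now $|f(y)-f(y^0)-f'(y^0)z|\lesssim|\zeta|+z^2$, and so
$$\|Lw+u\beta_\lambda f'(y^0)z\|_{L^1(0,\tau;L^2)}\lesssim\lambda^{1+s}(\lambda^{s-1-\gamma}+\lambda^{-2})\to0.\tag{3.8}$$
Here we used $2s<\gamma$. Since $(ff')(y^0)=-2(1+y^0)^{-5}$, the leading term is
$$-u\beta_\lambda f'(y^0)z=-K(t)\,\frac{g^2+g^2\cos(2\lambda x_1)+2\lambda^sag\cos(\lambda x_1)}{(1+y^0)^5}.\tag{3.9}$$

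For $G$ bounded in $H^2(\Omega)$, two integrations by parts give $\|G\cos(\lambda x_1)\|_{-2}\lesssim\lambda^{-2}$. Interpolation with $L^2$ then gives $\|G\cos(\lambda x_1)\|_{r-2}\lesssim\lambda^{r-2}$. The two oscillating terms in (3.9) are thus of size $O(\lambda^{s+r-2})=o(1)$ in $L^1(0,\tau;H_{r-2})$. Duhamel's formula, with (2.2), (3.3) and (3.8), shows that
$$(w,w_t)(t)=\Big(0,\ -\frac{g^2}{(1+y^0)^5}\int_0^tK\,dt'\Big)+o(1)\quad\text{in }C([0,\tau];E_r).\tag{3.10}$$

By (2.2), $(y^{\rm fr},y^{\rm fr}_t)-(y^0,y^1)\to0$ in the same space. Insert this, (3.5), (3.7) and (3.10) into (3.4). The embedding $H_r\hookrightarrow C_0(\Omega)$ and the bound on $z$ show that $y-y^0\to0$ uniformly. At $t=\tau$ the term $z$ is absent, and (3.3) gives the required change of velocity. □

### 3.2 ARBITRARY MOTIONS

Baire's theorem provides profiles for which all of these bursts are available at once.

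**Lemma 3.2.** *There is a dense $G_\delta$ set $\mathcal B\subset\mathcal X$ with the following property. Let $\beta\in\mathcal B$, let $(y^0,y^1)\in E_2$ with $y^0>-1$, let $v\in L^2(\Omega)$ be nonnegative or nonpositive, and let $\delta>0$. Then there are $\tau\in(0,\delta)$ and $u\in C_c^\infty(0,\tau)$ such that* (1.1) *has a solution on $[0,\tau]$ with*
$$\|y-y^0\|_{C([0,\tau]\times\overline\Omega)}+\|(y,y_t)(\tau)-(y^0,y^1+v)\|_{E_r}<\delta.$$

*Proof.* Let $\mathcal G\subset C_c^\infty(\Omega)$ be countable and dense in $L^4(\Omega)$. For $g\in\mathcal G$, $\kappa=\pm1$ and $R\in\mathbb N$, let $\mathcal O_{g,\kappa,R}$ be the set of $\beta\in\mathcal X$ such that
$$\mathcal E_{g,\kappa,R}(\beta,u,\tau)<\frac1{2R}\quad\text{for some }\tau\in(0,1/R)\text{ and }u\in C_c^\infty(0,\tau).$$
This set is open, because the estimate of Lemma 2.1 is uniform in the data. It is dense by Proposition 3.1, because $C^\infty(\overline\Omega)$ is dense in $\mathcal X$ and $\|\beta_\lambda-a\|_{\mathcal X}\lesssim\lambda^{\theta-s}\to0$. The intersection $\mathcal B$ of these countably many sets is a dense $G_\delta$.

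Given the data and $v$, let $\kappa$ be the sign of $v$. Choose $g\in\mathcal G$ close to $(|v|(1+y^0)^5)^{1/2}$ in $L^4(\Omega)$. Then $\kappa g^2(1+y^0)^{-5}$ is close to $v$ in $L^2(\Omega)$. The claim follows from $\beta\in\mathcal O_{g,\kappa,R}$ with $R$ large. □

**Theorem 3.3.** *Let $\beta$ belong to the dense $G_\delta$ set $\mathcal B\subset\mathcal X$. Let $T>0$, and let $(y^0,y^1)\in H_0^2(\Omega)\times L^2(\Omega)$ with $y^0>-1$. For every admissible motion $y_*$, every $v_T\in H^{-1}(\Omega)$ and every $\varepsilon>0$, there is a real-valued $u\in C_c^\infty(0,T)$ such that* (1.1) *has a solution on $[0,T]$ with*
$$\|y-y_*\|_{C(\overline Q)}+\|y_t(T)-v_T\|_{H^{-1}(\Omega)}<\varepsilon.$$

*Proof.* We first replace $y_*$ by a motion driven by finitely many impulses. The difference between $y_*$ and the free solution with data $(y^0,y^1)$ vanishes at $t=0$ and on $\partial\Omega$. It can therefore be approximated uniformly by some $\psi\in C_c^\infty((0,T]\times\Omega)$.

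Split $L\psi$ into its positive and negative parts, both of which lie in $C([0,T];L^2(\Omega))$. Approximate their Duhamel integrals by Riemann sums with disjoint sets of nodes. These sums converge in $E_2$, uniformly in $t$. We obtain times $0<t_1<\dots<t_J<T$ and functions $v_j\in L^2(\Omega)$, each of one sign, such that the first component $Y$ of
$$\mathbf Y(t)=S(t)(y^0,y^1)+\sum_{t_j<t}S(t-t_j)(0,v_j)$$
is uniformly as close to $y_*$ as we wish. Note that $Y\in C([0,T];H_2)$.

Two more impulses of opposite signs, placed just before $T$, change the final velocity by approximately any prescribed element of $L^2(\Omega)$. By strong continuity of $S$, they change $Y$ arbitrarily little. We may thus assume that $\min Y>-1$ and that $\mathbf Y$ satisfies the desired estimate with $\varepsilon/2$.

Put $t_{J+1}=T$. We show by induction on $j$ that
$$\|y-Y\|_{C([0,t_j]\times\overline\Omega)}+\|(y,y_t)(t_j)-\mathbf Y(t_j)\|_{E_r}\tag{3.11}$$
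can be made arbitrarily small by a solution of (1.1) with $u\in C_c^\infty(0,t_j)$. For $j=1$, take $u=0$.

Suppose that (3.11) is less than $\delta$. Apply Lemma 3.2 to the state $(y,y_t)(t_j)\in E_2$ and to $v_j$, and then put $u=0$ on $[t_j+\tau,t_{j+1}]$. During the burst, $y$ stays uniformly within $2\delta$ of $Y(t_j)$. At its end,
$$\|(y,y_t)(t_j+\tau)-\mathbf Y(t_j+\tau)\|_{E_r}\leqslant2\delta+\big\|(S(\tau)-I)\big(\mathbf Y(t_j)+(0,v_j)\big)\big\|_{E_r}.$$
The right side tends to zero with $\delta$. The same bound holds up to $t_{j+1}$, because $S$ is a contraction on $E_r$. Since $H_r\hookrightarrow C_0(\Omega)$, the function $y$ stays uniformly close to $Y$, and in particular above $-1$. This completes the induction.

The case $j=J+1$ proves the theorem, since $H_{r-2}\hookrightarrow H^{-1}(\Omega)$. □

The set $\mathcal B$ does not depend on $T$, the data or the motion. Since positivity is an open condition in $C(\overline\Omega)$, every continuous positive profile is a uniform limit of positive profiles in $\mathcal B$.

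## 4 TRACKING WITH CONSTANT DIELECTRIC PROPERTIES

In this section $\Omega=(-1,1)$, $\beta\equiv1$ and $y^0=y^1=0$. By uniqueness, all solutions are even in $x$. We therefore work with even functions, and $(\omega_l^2,\varphi_l)_{l\geqslant1}$ now denotes the even eigenpairs of $A$.

Up to normalization,
$$\varphi_l(x)=\cos(\mu_lx)-\cos\mu_l\,\frac{\cosh(\tilde\mu_lx)}{\cosh\tilde\mu_l},\qquad\tilde\mu_l^2=\mu_l^2+\eta,\qquad\omega_l^2=\mu_l^4+\eta\mu_l^2+d.$$
The clamping condition is $\mu\tan\mu=-\tilde\mu\tanh\tilde\mu$. By monotonicity, it has exactly one root $\mu_l$ in each interval $((l-\frac12)\pi,l\pi)$ and no other positive roots. Since $\tan\mu_l\to-1$, we have $\mu_l=(l-\frac14)\pi+o(1)$, and the normalizing factors tend to $1$. With $\bar\varphi_l=\int_\Omega\varphi_l\,dx$, the explicit formula gives
$$\|\varphi_l\|_{L^\infty}\leqslant C,\qquad\mu_l|\bar\varphi_l|\to2\sqrt2,\qquad|\omega_l-\omega_m|\geqslant C^{-1}|l^2-m^2|.\tag{4.1}$$
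It also gives, for fixed $j\geqslant0$ and $l\to\infty$,
$$\varphi_l\varphi_{l+j}\rightharpoonup\tfrac12\cos(j\pi x)\quad\text{in }L^2(\Omega).\tag{4.2}$$

Throughout Lemmas 4.1–4.3, $f$ is truncated at a fixed level less than $1$. Thus $f(0)=1$, $f'(0)=-2$ and $f''(0)=6$. We write $F=f-1$.

For $U\in C_c^\infty(0,T)$, define $\mathcal RU=(z,z_t+U)$, where $Lz=-U'$ with zero data. Suppose that $u=U'+u_0$ on $[t_1,t_2]$, with $U,u_0\in C_c^\infty(t_1,t_2)$. Introduce the new variables
$$X=(y,v),\qquad v=y_t+Uf(y).$$
Then $y_t=v-Uf(y)$ and
$$v_t=-Ay-cv+cUf(y)+Uf'(y)v-f(y)\big(u_0+U^2f'(y)\big).$$
The pair $\mathcal RU$ solves the corresponding linear system with source $(-U,cU)$. Hence
$$X(t)=S(t-t_1)X(t_1)+(\mathcal RU)(t)+\int_{t_1}^tS(t-t')\mathcal N(t',X(t'))\,dt',\tag{4.3}$$
where
$$\mathcal N(t,X)=\Big(-UF(y),\ \ cUF(y)+Uf'(y)v-f(y)\big(u_0+U^2f'(y)\big)\Big).$$
In one dimension $H^1(\Omega)$ is an algebra, and
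$$\|Gv\|_{-1}\leqslant C\|G\|_{H^1}\|v\|_{-1}.\tag{4.4}$$
So $\mathcal N(t,\cdot)$ maps $E_1$ to $E_1$ and is Lipschitz on bounded sets. The Lipschitz constant depends on the control only through $\|U\|_{L^\infty}$ and $\|u_0\|_{L^\infty}$.

**Lemma 4.1.** *Let $U=\operatorname{Re}(\psi(t)e^{i\nu t})$ with $\psi\in C_c^\infty((0,T);\mathbb C)$ and $\nu\geqslant1$. The component of $\mathcal RU$ along $\varphi_m$ has norm at most*
$$\frac{C\|\psi\|_{C^2}}{1+|\omega_m-\nu|}$$
*in $C([0,T];E_1)$. In particular, $\|\mathcal RU\|_{C([0,T];E_1)}\leqslant C\|\psi\|_{C^2}$, uniformly in $\nu$.*

*Proof.* Let $\xi''+c\xi'+\omega_m^2\xi=U$ with zero data. The component in question is
$$-\bar\varphi_m\,(\xi',\,-c\xi'-\omega_m^2\xi)\,\varphi_m .$$
By (4.1), its norm in $E_1$ is at most $C(|\xi'|+\omega_m|\xi|)$. The energy estimate bounds this by $C\|\psi\|_{C^0}$.

If $|\omega_m-\nu|\geqslant1$, subtract $\operatorname{Re}(P^{-1}\psi e^{i\nu t})$ from $\xi$, where $P=\omega_m^2-\nu^2+ic\nu$. Both the energy norm of this term and the remaining source are bounded by
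$$C(\omega_m+\nu)|P|^{-1}\|\psi\|_{C^2}\leqslant C|\omega_m-\nu|^{-1}\|\psi\|_{C^2}.$$
This proves the first claim. The second follows by summing squares and using the gap estimate in (4.1). □

### 4.1 STORING WAVES IN THE BEAM

Fix an integer $J\geqslant1$ and put $N=3J^2$. For a large integer $k$ and $0\leqslant j\leqslant J$, define
$$l_j=(N+j)k,\qquad I=\bigcup_{j=0}^J\{l_j,l_j+j\},\qquad\nu_l=\sqrt{\omega_l^2-c^2/4},\qquad\vartheta_j=\nu_{l_j}+\nu_{l_j+j}.$$
As $k\to\infty$, the following nonresonance properties hold for $l,l',l''\in I$:

(N1) $|\nu_l\pm\nu_{l'}\pm\nu_{l''}|\to\infty$.

(N2) $|\vartheta_j\pm\nu_l\pm\nu_{l'}|\to\infty$, unless both signs are negative and $\{l,l'\}=\{l_j,l_j+j\}$.

Indeed, both frequencies of the $j$th pair equal $\pi^2(N+j)^2k^2+O(k)$, and $(N+J)^2<2N^2$. This proves (N1), and also (N2) if one sign is positive. Next, the number
$$2(N+j)^2-(N+j')^2-(N+j'')^2=2N(2j-j'-j'')+2j^2-j'^2-j''^2$$
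is nonzero if $2j\ne j'+j''$, and equals $-(j'-j'')^2/2$ otherwise. So it vanishes only for $j=j'=j''$. The only case of (N2) still open is $l=l'\in\{l_j,l_j+j\}$ with $j\geqslant1$. There the modulus equals $\nu_{l_j+j}-\nu_{l_j}$, which tends to infinity.

The wave to be stored is
$$W(t,x)=e^{-ct/2}\sum_{l\in I}\mu_l^{-1}\cos(\nu_lt)\varphi_l(x).$$
It satisfies $LW=0$ and, uniformly in $t\in[0,T]$ and $k$,
$$\|(W,W_t)\|_{E_1}\leqslant C,\qquad\|W\|_{L^\infty}\leqslant C/k,\qquad\|W_t\|_{L^\infty}\leqslant Ck.\tag{4.5}$$

**Lemma 4.2.** *Let $0<t_0<T$ and $B\geqslant1$. There are controls $u_k\in C_c^\infty(0,t_0)$ such that the solutions of the truncated equation satisfy, as $k\to\infty$,*
$$\|y\|_{C([0,t_0]\times\overline\Omega)}+\|(y,y_t)(t_0)-B(W,W_t)(t_0)\|_{E_1}\to0.$$

*Proof.* Constants in this proof may depend on $B$. Choose a smooth function $b(t)$ equal to $0$ near $0$ and to $1$ near $t_0$. Set $\zeta=BbW$ and
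$$U=\sum_{l\in I}U_l,\qquad U_l=-\frac{2B}{\mu_l\bar\varphi_l}\,b'(t)e^{-ct/2}\cos(\nu_lt),\qquad u_0=2U^2.$$
We use the control $u_k=U'+u_0$. By (4.1), $U$ and $u_0$ are bounded uniformly in $k$.

*Step 1: the linear response.* The $l$th coefficient of $L\zeta$ is
$$B\mu_l^{-1}e^{-ct/2}\big(b''\cos(\nu_lt)-2\nu_lb'\sin(\nu_lt)\big)=-\bar\varphi_lU_l'+O(1/k).$$
Hence the $l$th components of $\mathcal RU_l$ and $(\zeta,\zeta_t)$ differ by $o(1)$ in $E_1$. By Lemma 4.1, the other components of $\mathcal RU_l$ have total squared norm at most $C\sum_{m\ne l}|m^2-l^2|^{-2}=o(1)$. Therefore
$$\mathcal RU-(\zeta,\zeta_t)\to0\quad\text{in }C([0,t_0];E_1).\tag{4.6}$$

*Step 2: the nonlinear residual.* The choice of $u_0$ gives $u_0+U^2f'(\zeta)=O(1/k)$. By (4.5),
$$F(\zeta)+2\zeta\to0\ \text{ in }H_0^1(\Omega),\qquad\big(f'(\zeta)+2-6\zeta\big)\zeta_t=O(1/k)\ \text{ in }L^\infty(\Omega).$$
Thus, uniformly in time,
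$$\mathcal N(t,(\zeta,\zeta_t))=2U(\zeta,-\zeta_t)+(0,6U\zeta\zeta_t)+o(1)\quad\text{in }E_1.$$

The function $U\zeta\zeta_t$ is bounded in $L^\infty$. It is a finite sum of terms with time frequencies $\pm\nu_l\pm\nu_{l'}\pm\nu_{l''}$, whose amplitudes are bounded together with their time derivatives. By (N1) it tends weakly to zero, so Lemma 2.2(a) applies to it.

The term $2U(\zeta,-\zeta_t)$ involves only the modes $l\in I$. In coordinates orthonormal for $E_1$, its $l$th component is a finite sum of terms $\psi(t)e^{i(\pm\nu_l\pm\nu_{l'})t}$, with $\psi$ bounded in $C^1$. In these coordinates, $S(t)$ acts on the $l$th mode as $\sum_\pm e^{(-c/2\pm i\nu_l)t}\Pi_\pm$, with uniformly bounded projections $\Pi_\pm$. One integration by parts and (N1) show that this Duhamel integral also tends to zero. We conclude that
$$\int_0^tS(t-t')\mathcal N\big(t',(\zeta,\zeta_t)(t')\big)\,dt'\to0\quad\text{in }C([0,t_0];E_1).\tag{4.7}$$

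*Step 3: stability.* Let $e(t)=\|X(t)-(\zeta,\zeta_t)(t)\|_{E_1}$. As long as $e\leqslant1$, relations (4.3), (4.6), (4.7) and the Lipschitz property of $\mathcal N$ give
$$e(t)\leqslant o(1)+C\int_0^te(t')\,dt'.$$
By Gronwall's inequality and continuity, $e\to0$ uniformly on $[0,t_0]$. The claim follows, since $\|\zeta\|_{L^\infty}\to0$, $H_1\hookrightarrow C_0(\Omega)$ and $U(t_0)=0$. □

### 4.2 USING THE WAVES AS ACTUATORS

Once the waves are stored, a voltage of frequency $\vartheta_j$ produces a mean force proportional to $\cos(j\pi x)f''(y)$.

**Lemma 4.3.** *Let $0<t_0<T$ and $q=\sum_{j=0}^Jq_j(t)\cos(j\pi x)$ with $q_j\in C_c^\infty(t_0,T)$. Let $Y$ solve $LY=qf''(Y)$ with zero data. Then $Y$ is a uniform limit of solutions of the truncated equation $Ly=-uf(y)$ with $u\in C_c^\infty(0,T)$.*

*Proof.* Put $c_0=8$ and $c_j=4$ for $j\geqslant1$, and define
$$V(t)=-e^{ct}\sum_{j=0}^Jc_jq_j(t)\sin(\vartheta_jt),\qquad q^k=VWW_t.$$
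By (4.5), $q^k$ is bounded in $L^\infty(Q)$. Up to a term that tends to zero uniformly,
$$q^k=\sum_{j=0}^Jc_jq_j\sum_{l,l'\in I}\frac{\nu_l}{\mu_l\mu_{l'}}\sin(\vartheta_jt)\sin(\nu_lt)\cos(\nu_{l'}t)\,\varphi_l\varphi_{l'}.$$
By (N2), the product of the three time factors tends weakly to zero unless $\{l,l'\}=\{l_j,l_j+j\}$. In that case it tends weakly to $1/4$, and $\nu_l/(\mu_l\mu_{l'})\to1$. There is one such ordered pair for $j=0$, and there are two for $j\geqslant1$. With (4.2) we obtain
$$q^k\rightharpoonup q\quad\text{in }L^2(Q).\tag{4.8}$$

On $[0,t_0]$, where $Y=0$, use the control of Lemma 4.2. On $[t_0,T]$, use $u=U'$ with $U=B^{-2}V$, and write
$$X=B(W,W_t)+(w,\tilde v),\qquad e(t)=\|(w,\tilde v)(t)-(Y,Y_t)(t)\|_{E_1}.$$
From now on, constants are independent of $B$ and $k$, and $o(1)$ refers to $k\to\infty$ with $B$ fixed. Lemma 4.2 gives $e(t_0)=o(1)$. Lemma 4.1 gives $\|\mathcal RU\|_{C([t_0,T];E_1)}\leqslant CB^{-2}$.

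As long as $e\leqslant1$, we have
$$\|F(y)\|_{H^1}+\|f'(y)\|_{H^1}\leqslant CB,\qquad\|f'(w)\|_{H^1}+\|\tilde v\|_{-1}\leqslant C.$$
By (4.4), every term of $\mathcal N(t,X)$ is then $O(1/B)$ in $E_1$, except for $Uf'(y)BW_t$. Taylor's formula and (4.5) give
$$Uf'(w+BW)BW_t=B^{-1}Vf'(w)W_t+q^kf''(w)+O(B/k),$$
with the remainder measured in $L^\infty$. The first term on the right is $O(1/B)$ in $H_{-1}$.

Now write
$$q^kf''(w)-qf''(Y)=q^k\big(f''(w)-f''(Y)\big)+(q^k-q)f''(Y).$$
The first summand is bounded by $Ce(t)$ in $L^2(\Omega)$. By (4.8) and Lemma 2.2(a), the Duhamel integral of the second is $o(1)$. Since $W$ is a free solution, (4.3) yields
$$e(t)\leqslant\frac CB+o(1)+C\int_{t_0}^te(t')\,dt'.$$
Take $B$ large and then $k$ large. By Gronwall's inequality, the condition $e\leqslant1$ persists up to $T$, and $e\leqslant C/B+o(1)$. Since $y=BW+w$ and $\|BW\|_{L^\infty}\leqslant CB/k$, we obtain
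$$\limsup_{k\to\infty}\|y-Y\|_{C(\overline Q)}\leqslant C/B.$$
As $B$ can be taken arbitrarily large, the lemma follows. □

**Theorem 4.4.** *Let $\Omega=(-1,1)$, $\beta\equiv1$, $y^0=y^1=0$ and $T>0$. An admissible motion is a uniform limit of solutions of* (1.1) *with real-valued $u\in C_c^\infty(0,T)$ if and only if it is even in $x$.*

*Proof.* Necessity holds because all solutions are even. For sufficiency, by density we may assume that the even motion $y_*$ belongs to $C_c^\infty((t_0,T]\times\Omega)$ for some $t_0>0$.

Truncate $f$ at a level smaller than $1+\min y_*$. Then $f''(y_*)=6(1+y_*)^{-4}>0$. So $y_*$ solves $Ly_*=q_*f''(y_*)$ with zero data, where $q_*=Ly_*/f''(y_*)$ is even and vanishes for $t\leqslant t_0$.

The functions $q$ of Lemma 4.3 are dense among the even functions in $L^2((t_0,T)\times\Omega)$. By Lemma 2.1, the corresponding solutions $Y$ approximate $y_*$ uniformly. By Lemma 4.3, so do solutions of the truncated equation. Those that are close enough to $y_*$ solve (1.1). □

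## 5 STATE CONSTRAINED OPTIMAL CONTROL

We return to $(\mathcal P_\alpha)$, with zero data, $y_d\in L^2(Q)$ and $0<M<1$, in three cases.

(a) *Voltage control with a generic profile:* $\mathcal U=L^2(0,T)$ and $\beta\in\mathcal B$.

(b) *Control by profile and voltage:* as in [Clason and Kaltenbacher 2012], the coefficient $u\beta$ is replaced by $a(x)(1+b(t))$, where $a\in L^2(\Omega)$, $b\in L^2(0,T)$ and $\int_0^Tb\,dt=0$. The control cost is $\|u\|_{\mathcal U}^2=\|a\|_{L^2}^2+\|b\|_{L^2}^2$.

(c) *Voltage control of the uniform beam:* $\mathcal U=L^2(0,T)$, $\Omega=(-1,1)$ and $\beta\equiv1$.

In cases (a) and (b), put $\bar y=\max\{y_d,-M\}$. In case (c), put
$$\bar y(t,x)=\max\big\{\tfrac12\big(y_d(t,x)+y_d(t,-x)\big),-M\big\}.$$

**Theorem 5.1.** *In each of the cases* (a)–(c),
$$\lim_{\alpha\to0}\ \inf(\mathcal P_\alpha)=\tfrac12\|\bar y-y_d\|_{L^2(Q)}^2.$$
*Let $(u_\alpha,y_\alpha)$ be global minimizers or, more generally, feasible pairs with $J_\alpha(u_\alpha,y_\alpha)-\inf(\mathcal P_\alpha)\to0$. Then*
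$$\|y_\alpha-\bar y\|_{L^2(Q)}^2+\alpha\|u_\alpha\|_{\mathcal U}^2\to0.$$

*Proof.* Let $\mathcal K$ be the closed convex set of all $y\in L^2(Q)$ with $y\geqslant-M$, restricted to even functions in case (c). It contains all feasible states, and $\bar y$ is the projection of $y_d$ onto it. Hence every feasible pair satisfies
$$J_\alpha(u,y)\geqslant\tfrac12\|\bar y-y_d\|_{L^2(Q)}^2+\tfrac12\|y-\bar y\|_{L^2(Q)}^2+\tfrac\alpha2\|u\|_{\mathcal U}^2.\tag{5.1}$$

Cut off $\bar y$, mollify it, and multiply it by a factor slightly below one. This gives $y_*\in C_c^\infty(Q)\cap\mathcal K$ with $\min y_*>-M$, as close to $\bar y$ in $L^2(Q)$ as we wish. In cases (a) and (c), Theorems 3.3 and 4.4 provide solutions arbitrarily close to $y_*$ in $C(\overline Q)$. These satisfy the state constraint once they are close enough.

In case (b), choose any $\beta\in\mathcal B$ and a control $u$ as in case (a). By Lemma 2.1, we may perturb $u$ slightly so that its mean $\bar u$ is nonzero. Then $u\beta=a(1+b)$ with $a=\bar u\beta$ and $b=u/\bar u-1$.

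Thus in all cases there are feasible pairs $(u,y)$ with $y$ arbitrarily close to $\bar y$ in $L^2(Q)$. For each fixed such pair,
$$\limsup_{\alpha\to0}\ \inf(\mathcal P_\alpha)\leqslant\tfrac12\|y-y_d\|_{L^2(Q)}^2 .$$
Together with (5.1), this proves both claims. □

Under a sign condition or a bound on the control, the product structure of the force survives in the limit.

**Proposition 5.2.** *Let $\beta\in L^2(\Omega)$ be positive almost everywhere. Let $y_k$ be solutions of* (1.1) *whose controls $u_k$ are either all nonnegative or bounded in $L^1(0,T)$. If $y_k$ converges uniformly to an admissible motion $y_*$, then there is a Radon measure $\mu$ on $(0,T)$ with*
$$Ly_*=-\beta f(y_*)\,d\mu(t)\,dx\quad\text{in }\mathcal D'(Q).$$
*In particular, $y_*$ cannot be a nonzero element of $C_c^\infty(Q)$.*

*Proof.* Test the equation with $\chi(t)\psi(x)$, where $\chi\in C_c^\infty(0,T)$ and $\psi\in C_c^\infty(\Omega)$ are nonnegative and $\psi\ne0$. Moving the derivatives onto the test function shows that
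$$\int_0^Tu_k\chi\int_\Omega\beta f(y_k)\psi\,dx\,dt$$
is bounded. For large $k$, the inner integral has a positive lower bound independent of $k$ and $t$. So under either hypothesis, $u_k$ is bounded in $L^1_{\rm loc}(0,T)$, and a subsequence converges weakly-$*$ to a Radon measure $\mu$. Since $f(y_k)\to f(y_*)$ uniformly, we can pass to the limit in the equation.

If $y_*\in C_c^\infty(Q)$, choose $\psi$ supported where $y_*$ vanishes for all times. This gives $\mu=0$. Then $Ly_*=0$ with zero data, and hence $y_*=0$. □

## 6 CONCLUSIONS

With signed and unbounded voltage controls, the nonlinearity of the transient MEMS model compensates for the low dimensionality of the control. For generic profiles, and for the joint design of profile and voltage, the state constraint is the only obstacle to tracking that remains as the control cost vanishes. For the uniform beam, reflection symmetry is the only additional one. The proofs give no useful bound on the size of the controls, and hence no rate in Theorem 5.1. We have also not determined which motions can be tracked for a prescribed smooth profile in two dimensions, such as the constant profile on a disk.
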